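Claude

*Autonomous unpublished manuscript*

**Title:** Range Estimation for Markov Random Fields via Pseudolikelihood: A Cube-Root Threshold at Every Temperature

**Abstract:** Nguyen, McLachlan, Ullmann, and Janke smooth the clustering of an image with a Markov random field (MRF) in which each label depends on the class proportions in a square window of range $d$. The range is chosen by the pseudolikelihood information criterion (PLIC). We ask how long a range can be read from one image of $n$ pixels. For attractive interactions of any strength on a torus, exact recovery is proved to be possible if and only if $d=o(n^{1/3})$, and the PLIC rule achieves it. Beyond this threshold, the optimal error has order $d^3/n$. Up to ranges almost as long as the side of the image, the PLIC rule attains this order, and its rescaled error converges to the maximizer of a Brownian motion with triangular drift. The ranges whose PLIC is within 14.71 of the minimum form an asymptotic 95% confidence set on both sides of the threshold. Critical points and phase coexistence are included.

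**Short Title:** Range Estimation for MRFs via the PLIC

# 1 Introduction

Spatial smoothing of a clustered image requires a decision about how far the influence of a pixel extends. In the second stage of the procedure of Nguyen et al. (2016), the label of each pixel is regressed on the class proportions among the pixels within distance $d$. The regression is fitted by the maximum pseudolikelihood (MPL) method of Besag (1975), and $d$ is selected by the PLIC.

This MRF has the same number of parameters for every $d$. Very long ranges can therefore be fitted, and the PLIC penalty plays no part in the selection. However, each neighbor has less weight as $d$ grows, so consecutive ranges become hard to distinguish. We ask when they can be distinguished, and what the PLIC rule does when they cannot.

In Ji and Seymour (1996), penalized pseudolikelihood is shown to select a fixed true model consistently. In Csiszár and Talata (2006), the candidate radius may grow like $o(\log^{1/4}n)$ in the plane, while the true neighborhood stays fixed. In Ghosal and Mukherjee (2020) and Mukherjee et al. (2026), Ising and Potts parameters are estimated on graphs that may have large degree but are known. In Bresler and Nagaraj (2018), a known regular graph is tested against the complete graph.

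The closest work is Dagan et al. (2021), on estimating the interaction matrix of a zero-field Ising model from one sample. For two symmetric classes and a bounded coupling parameter, their Theorem 1 and our Fact 1 give exact recovery when $d^3\log n=o(n)$. Their lower bound (Theorem 2) is confined to high temperature.

We allow any number of classes, unknown intercepts, and an unconstrained fit. We remove the logarithm, prove a matching lower bound at every temperature, and find the limit law. That law is familiar from change-point and threshold problems, and our confidence set follows the construction of Siegmund (1988) and Hansen (2000).

The main tool is a bound on the spatial roughness of the conditional probabilities. Deb and Mukherjee (2023) prove a related bound for Ising models, also by comparison with the Curie–Weiss model. At the critical point and under phase coexistence, they require a spectral gap bounded away from zero. The gap of a range-$d$ window has order $d^2/n$, so a different argument is needed.

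Section 2 gives the model and the basic estimates. Section 3 treats the rate, the lower bound, and the limit law. Section 4 concludes, and the longer proofs are in the Appendices.

# 2 Markov Random Field

Let the pixels $s$ form the torus $(\mathbb Z/N\mathbb Z)^2$, with $N\ge4$ and $n=N^2$. Ranges $d,e,f$ always belong to $\{1,\dots,\lfloor N/4\rfloor\}$. A pixel has $\nu_e=4e(e+1)$ neighbors at maximum-norm distance between $1$ and $e$. Let $A_e$ be the $n\times n$ matrix that averages over these neighbors, and put
$$u_e=n/\nu_e\ge2 .$$
Thus $u_e$ is roughly the number of windows that fit in the image.

There are $g=q+1\ge2$ classes. The label at $s$ is coded by $X_s\in\mathbb R^q$, which is the $i$th unit vector for class $i\le q$ and zero for class $g$. Let $X$ be the matrix with rows $X_s^T$ and columns $x_i$, and let $\bar X=(\bar x_1,\dots,\bar x_q)^T$ be the mean of the $X_s$. For $\psi=(a,b)\in\mathbb R^{2q}$ and $B=\operatorname{diag}(b)$, define
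$$\mathbb P_d(X)\propto\exp\Big(\sum_sa^TX_s+\tfrac12\langle X,A_dXB\rangle\Big).\tag{1}$$
Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean for vectors and Frobenius for matrices. The operator norm is $\|\cdot\|_{\rm op}$, and $\|Z\|_{(r)}=(\mathbb E\|Z\|^r)^{1/r}$.

Let $\Lambda(h)=\log(1+\sum_i\exp h_i)$ and $H_s=a+B(A_dX)_s$. Given the other labels, $X_s$ has probability $\exp(X_s^TH_s-\Lambda(H_s))$, which is specification (12) of Nguyen et al. (2016). Its conditional mean and covariance are
$$P_s=\nabla\Lambda(H_s),\qquad\Sigma_s=\operatorname{diag}(P_s)-P_sP_s^T .$$
The matrices $P$ and $E=X-P$ have columns $p_i$ and $\varepsilon_i$.

**Throughout, $\psi$ is fixed, all $b_i\ge0$, and some $b_i>0$.** For $g=2$, this covers every temperature and external field of the ferromagnetic Ising model with interaction $A_d$.

We write $A=A_d$, $u=u_d$, and $J=n^{-1}\mathbf 1\mathbf 1^T$. Positive constants $c,C$ may depend on $g$, $\psi$, and the order of a moment, but not on $N$ or the ranges. Since $H_s$ is bounded, every class has conditional probability at least $c$, and $\Sigma_s\succeq cI$.

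## 2.1 Maximum Pseudolikelihood Estimation

With $H'_s=a'+B'(A_eX)_s$, the log-pseudolikelihood and its profile are
$$\ell(e,\psi')=\sum_s\big[X_s^TH_s'-\Lambda(H_s')\big],\qquad\hat\ell(e)=\sup_{\psi'\in\mathbb R^{2q}}\ell(e,\psi').\tag{2}$$
The PLIC rule takes $\hat d$ to be any minimizer, over all $e\le N/4$, of
$$\mathrm{PLIC}(e)=-2\hat\ell(e)+2q\log n.$$
The following identities are immediate from the definitions.

**Fact 1.** *We have $\langle A_e,A_f\rangle=\min(u_e,u_f)$, and hence $\|A_e-A_f\|^2=|u_e-u_f|$. Moreover,*
$$u_e-u_{e+1}=\frac n{2e(e+1)(e+2)}.$$

Thus the matrices $A_e$ have the covariance structure of Brownian motion at the times $u_e$. The spacing of these times has order one when $e$ has order $n^{1/3}$.

## 2.2 Roughness of the Conditional Probabilities

For a matrix $Z$ with $n$ rows, define
$$\mathcal D(Z)=\langle Z,(I-A)Z\rangle=\tfrac12\sum_{s,t}A_{st}\|Z_s-Z_t\|^2 .$$
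Applying an $L$-Lipschitz map to each row multiplies $\mathcal D$ by at most $L^2$. Translation-invariant matrices are diagonal in the Fourier basis. Let $\lambda_k$ be the eigenvalue of $A$ at frequency $k\in(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$.

**Fact 2.** *(i) $1-\lambda_k\ge c\min(1,d^2\|k\|^2)$.*

*(ii) For $e<f$, let $\Delta=A_e-A_f$, $\theta=1-u_f/u_e$, and $\rho=\max(1,u/u_f)$. The absolute row sums of $\Delta$ equal $2\theta$, and*
$$|\langle Z,\Delta Z\rangle|\le C\theta\rho\,\mathcal D(Z),\qquad\|\Delta Z\|^2\le C\theta^2\rho\,\mathcal D(Z).$$

*Proof.* Let $m=2d+1$ and
$$D(y)=m^{-1}\sum_{|j|\le d}\cos(jy)=\frac{\sin(my/2)}{m\sin(y/2)}.$$
Then $1-\lambda_k\ge1-D(k_1)D(k_2)$. For $2\pi/m\le|y|\le\pi$ we have $|D(y)|\le1/2$. For smaller $|y|$ we have $0\le D(y)\le1-cd^2y^2$. This gives (i).

For (ii), $\Delta=\theta(A_e-A')$, where $A'$ averages over the annulus between the two windows. At frequency $k$, the eigenvalues of both $I-A_e$ and $I-A'$ lie in $[0,\min(2,f^2\|k\|^2)]$. By (i), the eigenvalue of $\Delta$ is therefore bounded in modulus by both $2\theta$ and $C\theta\rho(1-\lambda_k)$. ∎

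The next result is proved in Appendix I.

**Proposition 1.** *We have $\mathbb E\exp\big(\tfrac14\mathcal D(AXB^{1/2})\big)\le\exp(Cu)$. Consequently, $\|\mathcal D(P)\|_{(r)}\le Cu$ for every $r\ge1$.*

For independent labels, $\mathcal D(AX)$ has mean of order $u$. Proposition 1 says that attraction, however strong, does not raise the order of the roughness.

## 2.3 Moment Bounds

For a function $F$ of the labels, let $F^s$ be its value after $X_s$ is set to zero, and let $\partial_sF=F-F^s$. If $v_s$ does not depend on $X_s$, then conditioning on the other labels gives the first of the relations
$$\mathbb E[v_s\varepsilon_{is}F]=\mathbb E[v_s\varepsilon_{is}\,\partial_sF],\qquad\|\partial_sP_t\|\le CA_{st}.\tag{3}$$
The second holds because $\nabla\Lambda$ is Lipschitz. This leave-one-out device is used by Chatterjee (2007). In Appendix II it yields the following lemma.

**Lemma 1.** *Let $\mathcal L$ be a nonrandom linear space, of dimension at most four, of pairs $(w,M)$, where $w\in\mathbb R^n$ and $M$ is an $n\times n$ matrix with zero diagonal. For any $i,j$, the variable*
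$$T=\sup_{(w,M)\in\mathcal L\setminus\{0\}}\frac{|\langle w+Mx_j,\varepsilon_i\rangle|}{(\|w+Mx_j\|^2+\|M\|^2)^{1/2}}$$
*satisfies $\|T\|_{(r)}\le C$ for every $r\ge1$. Also, $\|ME\|_{(r)}\le C\|M\|$ for every nonrandom matrix $M$ with $n$ columns.*

In particular, $\bar x_i\ge c$ outside an event of probability at most $Cn^{-r}$.

**Lemma 2.** *Let $\mathcal M$ be a nonrandom space, of dimension at most two, of translation-invariant matrices satisfying $\|M\|_{\rm op}\le\gamma\|M\|$, where $\gamma\le1$. There is a variable $T$, with $\|T\|_{(r)}\le C$ for every $r$, such that*
$$\bar x_i\|M\|\le T\big(\|\alpha\mathbf 1+Mx_i\|+\gamma\|M\|\big)\qquad\text{for all }\alpha\in\mathbb R,\ M\in\mathcal M .$$

*Proof.* Normalize $\|M\|=1$, so that $\gamma\ge n^{-1/2}$ and $M^TM-I/n$ has zero diagonal and norm at most $\gamma$. Put
$$v=\alpha\mathbf 1+Mx_i,\qquad v'=M^Tv-x_i/n.$$
Then $\|v'\|\le\|v\|+\gamma$. The pairs $(\alpha M^T\mathbf 1,M^TM-I/n)$ lie in a fixed space of dimension at most four. Hence
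$$c\bar x_i\le n^{-1}\langle x_i,\varepsilon_i\rangle=\langle v,M\varepsilon_i\rangle-\langle v',\varepsilon_i\rangle\le\|v\|\,\|M\varepsilon_i\|+T'(\|v\|+2\gamma),$$
with $T'$ from Lemma 1. The supremum of $\|M\varepsilon_i\|$ has bounded moments, by Lemma 1 applied to an orthonormal basis of $\mathcal M$. ∎

**Lemma 3.** *In the notation of Fact 2(ii),*
$$\|\Delta P\|_{(r)}\le C\theta(\rho u)^{1/2},\qquad\|\Delta X\|_{(r)}+\|\langle\Delta x_i,\varepsilon_i\rangle\|_{(r)}\le C\rho\,|u_e-u_f|^{1/2}.$$

*Proof.* The first bound follows from Fact 2 and Proposition 1. Since $\theta^2u\le\rho(u_e-u_f)$ and $X=P+E$, Lemma 1 then bounds $\Delta X$. Lemma 1 and Hölder's inequality bound the inner product. ∎

We also use Kolmogorov's criterion (Revuz and Yor, 1999, Thm. I.2.1), applied after linear interpolation.

**Fact 3.** *Let random vectors $Z_t$, indexed by finitely many points of an interval of length $l$, satisfy $\|Z_t-Z_{t'}\|_{(r)}\le K|t-t'|^{1/2}$ for some $r>4$. Then*
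$$\Big\|\max_{t\ne t'}\frac{\|Z_t-Z_{t'}\|}{|t-t'|^{1/4}}\Big\|_{(r)}\le CKl^{1/4},$$
*where $C$ depends only on $r$.*

# 3 Range Estimation

## 3.1 Convergence Rate

**Theorem 1.** *For every $r>0$ there is a $C$ such that, for all $N$, $d$, and $t>0$,*
$$\mathbb P_d\big(|u_{\hat d}-u_d|\ge t\big)\le C\big(t^{-r}+u_d^{-r}\log n\big).$$
*If the supremum in (2) is restricted to $\max_ib_i'\ge b_0$, for a fixed $b_0\in(0,\max_ib_i]$, the second term can be omitted.*

The proof is in Appendix III. By Fact 1, the unrestricted rule satisfies
$$\mathbb P_d(\hat d\ne d)\le C(d^3/n)^r.\tag{4}$$
It also satisfies $\hat d-d=O_P(d^3/n)$ whenever $u_d\ge(\log n)^\delta$ for some $\delta>0$. For the restricted rule, $u_d\to\infty$ suffices.

## 3.2 Lower Bound

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence.

**Theorem 2.** *If $d/2\le e\le2d$, then*
$$\mathrm{KL}(\mathbb P_d,\mathbb P_e)+\mathrm{KL}(\mathbb P_e,\mathbb P_d)\le C|u_d-u_e|.$$

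*Proof.* Let $\Delta=A_d-A_e$. By (1), the left side is
$$\tfrac12\sum_ib_i\big(\mathbb E_d\langle x_i,\Delta x_i\rangle-\mathbb E_e\langle x_i,\Delta x_i\rangle\big).$$
By symmetry, it suffices to bound the expectations under $\mathbb P_d$. In Fact 2(ii) we have $\rho\le4$ and $\theta u\le|u_d-u_e|$. Write
$$\langle x_i,\Delta x_i\rangle=\langle\varepsilon_i,\Delta x_i\rangle+\langle p_i,\Delta\varepsilon_i\rangle+\langle p_i,\Delta p_i\rangle .$$
The first term has mean zero because $\Delta$ has zero diagonal. By (3), the mean of the second has modulus at most $C\sum_{s,t}|\Delta_{st}|A_{st}\le C\theta u$. The mean of the third has modulus at most $C\theta\,\mathbb E\mathcal D(P)\le C\theta u$, by Fact 2 and Proposition 1. ∎

**Corollary 1.** *Let $d\ge2$ and $k=\max(1,\lfloor d^3/n\rfloor)$. Every estimator $\tilde d$, even one that is given $\psi$, satisfies*
$$\max_{e\in\{d-k,\,d\}}\mathbb P_e\big(|\tilde d-e|\ge k/2\big)\ge\tfrac14\exp\big(-C(1+n/d^3)\big).$$
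*Hence, for integers $D_N\le N/4$, an estimator with $\max_{d\le D_N}\mathbb P_d(\tilde d\ne d)\to0$ exists if and only if $D_N=o(n^{1/3})$. In that case $\hat d$ is such an estimator.*

*Proof.* We have $k\le d/2$ and $u_{d-k}-u_d\le C(1+n/d^3)$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lem. 2.6). Apply Theorem 2, and use (4) for sufficiency. ∎

## 3.3 Statistical Inference

Define
$$\hat\Sigma=\operatorname{diag}(\bar X)-\bar X\bar X^T,\qquad\kappa_n=\tfrac12\operatorname{tr}(B\hat\Sigma B\hat\Sigma).$$
The random factor $\kappa_n$ adapts to the phase in which the image happens to be. Let $W$ be a two-sided standard Brownian motion, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $N\to\infty$, and let $d=d_N$ satisfy $u_d\ge(\log n)^\delta$ for some $\delta>0$.*

*(a) If $n/d^3\to0$, then, in distribution,*
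$$\frac{\kappa_n\,n}{2d^3}\,(\hat d-d)\longrightarrow\arg\max_{t\in\mathbb R}\big\{W(t)-|t|/2\big\}.$$

*(b) If $n/(2d^3)\to\omega\in(0,\infty)$, then*
$$\mathbb P_d(\hat d=d)-\mathbb E\exp\Big(-2\sum_{j\ge1}j^{-1}\Phi\big(-\tfrac12\sqrt{j\omega\kappa_n}\big)\Big)\to0 .$$

*(c) Whatever the behavior of $n/d^3$, for each $y>0$,*
$$\liminf\,\mathbb P_d\big(\mathrm{PLIC}(d)-\mathrm{PLIC}(\hat d)\le4y\big)\ge\big(1-\exp(-y)\big)^2 .$$
*In case (a), the probability converges to the right side.*

The proof is in Appendix IV. By (c), the set
$$\{e:\mathrm{PLIC}(e)\le\mathrm{PLIC}(\hat d)+14.71\}$$
has asymptotic coverage at least 95%. It uses only the values already computed to select $\hat d$.

# 4 Conclusions

The range of the MRF of Nguyen et al. (2016) can be identified exactly from one image precisely when it is $o(n^{1/3})$. For longer ranges, the problem behaves like the location of a change point on the scale $u_d$. The PLIC rule attains the optimal rate, and its values supply a confidence set whose cutoff depends on neither the parameters nor the number of classes.

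These results assume periodic boundaries, attractive interactions, and labels drawn from (1). They do not cover masked images or first-stage labels that only approximately follow the model. We have proved optimality of the rate, but not of the limit law.

# Appendices

## I. Proof of Proposition 1

Put $Y=XB^{1/2}$. Let $\mathbb E_0$ denote expectation under the product law (1) with $b=0$, keeping this definition of $Y$. For symmetric $K$, define
$$\mathcal Z(K)=\mathbb E_0\exp(\tfrac12\langle Y,KY\rangle).$$
The expectation to be bounded is $\mathcal Z(K)/\mathcal Z(A)$, where $K=A+\frac12A^2(I-A)$.

The function $\mathcal Z$ is convex and invariant under permutations of the pixels. Averaging $A$ over permutations gives
$$\mathcal Z(A)\ge\mathcal Z\big(J-(I-J)/(n-1)\big)\ge c\,\mathcal Z(J).$$
It remains to prove $\mathcal Z(K)\le\exp(Cu)\mathcal Z(J)$. We split off a low-rank part and linearize it by a Gaussian integral, as in Koehler et al. (2022). We then compare the constant mode directly with $\mathcal Z(J)$, so the phases never need to be identified.

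*Step 1: splitting.* The eigenvalues $\mu_k$ of $K$ satisfy
$$\tfrac12(1-\lambda_k)\le1-\mu_k\le1-\lambda_k,\qquad\sum_k\mu_k^2\le4u,\qquad0\le\sum_k\mu_k\le u .$$
Fix a small $\eta\in(0,1/2)$, and let $\Omega=\{k:\mu_k>\eta\}$, which contains $0$. Define two real symmetric translation-invariant matrices. The matrix $L$ has eigenvalues $\mu_k$ on $\Omega$ and zero elsewhere. The matrix $R$ has eigenvalues zero on $\Omega$ and $\max(\mu_k,-\eta)$ elsewhere.

Then $K\preceq L+R$. At most $4u/\eta^2$ frequencies have $|\mu_k|>\eta$, so
$$|\Omega|+|\operatorname{tr}R|+\|R\|^2\le Cu,\qquad\|R\|_{\rm op}\le\eta .$$
Off $\Omega$ we have $1-\lambda_k\ge1/2$. Thus each eigenvalue of $R$ has modulus at most $2\eta(1-\lambda_k)$.

*Step 2: removing $R$.* Let $\Gamma(z)=\log\mathbb E_0\exp(z^TY_s)$, and let $\phi$ have $q$ independent $N(0,L)$ columns. Then
$$\mathcal Z(L+R)=\mathbb E_\phi\Big[\exp\Big(\sum_s\Gamma(\phi_s)\Big)\,\mathbb E^\phi\exp\big(\tfrac12\langle Y,RY\rangle\big)\Big].$$
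Under the tilted expectation $\mathbb E^\phi$, the $Y_s$ are independent and bounded, with means $m_s=\nabla\Gamma(\phi_s)$. Put $\xi=Y-m$.

For each column $\xi_i$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Thm. 1.1) bounds the probability that $\langle\xi_i,R\xi_i\rangle$ deviates from its mean by more than $t$ by
$$2\exp\big(-c\min(t^2/\|R\|^2,\ t/\|R\|_{\rm op})\big).$$
The mean is $O(u)$ because $R$ has constant diagonal. For small $\eta$, integration and Hölder's inequality over the columns give $\mathbb E^\phi\exp\langle\xi,R\xi\rangle\le\exp(Cu)$. By the Cauchy–Schwarz inequality and Hoeffding's lemma,
$$\log\mathbb E^\phi\exp\big(\tfrac12\langle Y,RY\rangle\big)\le\tfrac12\langle m,Rm\rangle+C_1\|Rm\|^2+Cu\le C_2\eta\,\mathcal D(\phi)+Cu .$$
The last step uses the eigenvalue bound on $R$ and the Lipschitz continuity of $\nabla\Gamma$. The constants $C_1,C_2$ do not depend on $\eta$, so we may require $C_2\eta\le1/8$.

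*Step 3: the constant mode.* On $\Omega$ we have $\mu_k>\eta$ and $1/\mu_k\ge1+(1-\lambda_k)/2$. The density of $\phi$ on its support is therefore at most $\exp(Cu-\frac12\|\phi\|^2-\frac14\mathcal D(\phi))$. With $U(z)=\Gamma(z)-\frac12\|z\|^2$, we obtain
$$\mathcal Z(K)\le\exp(Cu)\int\exp\Big(\sum_sU(\phi_s)-\tfrac18\mathcal D(\phi)\Big)\,\mathrm d\phi .$$
Write $\phi_s=n^{-1/2}z+\phi_s'$, with $z\in\mathbb R^q$ and $\sum_s\phi'_s=0$. The term $\mathcal D(\phi)$ does not depend on $z$. Hölder's inequality with $n$ equal exponents, and translation invariance of Lebesgue measure, give
$$\int\prod_s\exp U(n^{-1/2}z+\phi_s')\,\mathrm dz\le\int\exp\big(nU(n^{-1/2}z)\big)\,\mathrm dz=(2\pi)^{q/2}\mathcal Z(J).$$
The remaining integral over $\phi'$ equals $\prod_{k\in\Omega\setminus\{0\}}(8\pi/(1-\lambda_k))^{q/2}$. By Fact 2(i), its logarithm is at most
$$C|\Omega|+C\sum_{0<\|k\|\le1/d}\log\frac1{d\|k\|}\le Cu,$$
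since $\sum_{j\in\mathbb Z^2,\,0<\|j\|\le l}\log(l/\|j\|)\le Cl^2$.

This proves the exponential bound. Since $P_s$ is a Lipschitz function of $(AY)_s$, we have $\mathcal D(P)\le C\mathcal D(AY)$, and the moment bound follows. ∎

## II. Proof of Lemma 1

Let $U$ be the supremum of $\|M^T\varepsilon_i\|/\|M\|$ over $\mathcal L$, with $0/0=0$. We claim that, for integers $r\ge1$,
$$\mathbb ET^{2r}\le C\,\mathbb E(1+T+U)^{2r-1}.\tag{5}$$
Choose a basis $(w_l,M_l)$, and let $V$ have columns $v_l=w_l+M_lx_j$. Put
$$S=V^T\varepsilon_i,\qquad G_{ll'}=\langle v_l,v_{l'}\rangle+\langle M_l,M_{l'}\rangle,\qquad F(G,S)=(S^TG^{-1}S)^{r-1}G^{-1}S .$$
Then $T^2=S^TG^{-1}S$. The row $V_s$ does not depend on $X_s$, so (3) gives
$$\mathbb ET^{2r}=\mathbb E\sum_s\varepsilon_{is}V_s^T\big[F(G,S)-F(G^s,S^s)\big].\tag{6}$$

Each summand is invariant under a change of basis. To bound the sum at a given configuration, we may therefore assume that $G=I$ there. Then $\|S\|=T$, and $\|v\|^2+\|M\|^2=1$ for each basis element.

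Let $m_s$ be the $s$th column of $M$, so that $\partial_sv=x_{js}m_s$. For two basis elements,
$$|\partial_s\langle v,v'\rangle|\le|(M^Tv')_s|+|(M'^Tv)_s|+\|m_s\|\|m_s'\| .$$
Hence $\sum_s\|\partial_sG\|^2\le C$. Since $\|\partial_sv\|\le\|M\|$ throughout $\mathcal L$, we also have $I/3\preceq G^s\preceq3I$. Next,
$$\partial_s\langle v,\varepsilon_i\rangle=x_{js}(M^T\varepsilon_i)_s+v_sx_{is}-\sum_tv_t^s\,\partial_sp_{it}.$$
The last sum has modulus at most $C(\sum_tA_{st}|v_t|+\|m_s\|)$. Thus $\sum_s\|\partial_sS\|^2\le C(1+U)^2$.

The function $F$ is smooth in $G$ and is a homogeneous polynomial of degree $2r-1$ in $S$. The bracket in (6) therefore has norm at most
$$C\|\partial_sG\|(1+T+U)^{2r-1}+C\|\partial_sS\|(1+T+U)^{2r-2}.$$
Since $\|V\|\le2$, the Cauchy–Schwarz inequality gives (5). All moments are finite, so $\|T\|_{(2r)}\le C(1+\|U\|_{(2r)})$.

First take $\mathcal L$ to be the span of $(w,0)$. Then $U=0$, and $\|\langle w,\varepsilon_i\rangle\|_{(2r)}\le C\|w\|$. Minkowski's inequality, applied to the sum of squared entries, gives $\|ME\|_{(2r)}\le C\|M\|$. For general $\mathcal L$, apply this to the transposes of an orthonormal basis of its matrix components. This bounds the moments of $U$, and hence those of $T$. ∎

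## III. Proof of Theorem 1

Consider the shell $\mathcal S=\{e:t\le|u_e-u|<2t\}$. Put $\tau=\min(t,u)$ for the unrestricted rule and $\tau=t$ for the restricted rule. Call an event *likely* if its complement has probability at most $C\tau^{-r}$ for every $r$.

We show that $\hat d\notin\mathcal S$ is likely. Summing over $t,2t,4t,\dots$ then proves the theorem, because shells with $t>n$ are empty. We may assume that $\tau$ exceeds a large constant and that $t\le n$.

For $e\in\mathcal S$, consider all vectors $v=\alpha\mathbf 1+Mx_i$ with $\alpha\in\mathbb R$ and $M\in\operatorname{span}(A,A_e)$. With $f=\max(d,e)$ and $f'=\min(d,e)$, Fact 1 gives the orthogonal decomposition
$$M=\beta A_f+\beta'(A_{f'}-A_f),\qquad|\beta|\le u_f^{-1/2}\|M\|,\quad|\beta'|\le t^{-1/2}\|M\|.\tag{7}$$

*Step 1: one range.* Fix $e$. We find a translation-invariant $\Pi$, with $\|\Pi\|_{\rm op}\le2$, such that all these $M$ satisfy
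$$\|\Pi M\|\ge c\tau^{-1/20}\|M\|,\qquad\|\Pi M\|_{\rm op}\le C\tau^{-1/20}\|\Pi M\| .\tag{8}$$
If $u_f\ge\tau^{1/10}$, then $\Pi=I$ works by (7).

Otherwise $f'/f\le C\tau^{-9/20}$, since $u_{f'}\ge t$. Let $h=\lceil\tau^{-1/10}f\rceil$, so that $2f'<h\le f/4$. Let $\Pi$ be the identity minus the horizontal shift by $h$. The kernel of $\Pi A_f$ equals $\pm1/\nu_f$ on two boundary strips of size $h\times(2f+1)$ and at the two window centers, and vanishes elsewhere. The kernel of $\Pi A_{f'}$ is supported on two disjoint punctured windows, which avoid these points. The two matrices are thus orthogonal, and
$$\|\Pi A_f\|^2\ge cu_fh/f,\quad\|\Pi A_f\|_{\rm op}\le Ch/f,\quad\|\Pi A_{f'}\|^2=2u_{f'},\quad\|\Pi A_{f'}\|_{\rm op}\le2 .$$
Expanding $M$ in $A_f$ and $A_{f'}$ gives (8).

Apply Lemma 2 to $\Pi v$, and Lemma 1 to $v$. It is likely that $\bar x_i\ge c$ and that both variables $T$ are at most $\tau^{1/100}$. On this event, for all $\alpha$ and $M$,
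$$\|M\|+|\langle v,\varepsilon_i\rangle|\le C\tau^{7/100}\|v\| .\tag{9}$$

*Step 2: all ranges.* Divide $\mathcal S$ into at most $C\tau^{10}$ groups, within each of which $u_e$ varies by at most $t\tau^{-10}$. Choose a representative $e_0$ in each group. It is likely that (9) holds for all representatives.

For pairs of ranges in $\mathcal S$, Lemma 3 applies with $\rho\le3\tau$. By Fact 3, Markov's inequality, and a union bound, it is also likely that in every group
$$\|(A_e-A_{e_0})x_i\|+|\langle(A_e-A_{e_0})x_i,\varepsilon_i\rangle|\le t^{1/2}\tau^{-3}.$$

Given $M=\zeta A_e+\zeta'A$, put $M_0=\zeta A_{e_0}+\zeta'A$ and $v_0=\alpha\mathbf 1+M_0x_i$. By (7), $|\zeta|\le2(\tau/t)^{1/2}\|M_0\|$. Here we use that $\tau=t$ if $e_0>d$. Therefore
$$\|M-M_0\|+\|v-v_0\|+|\langle v-v_0,\varepsilon_i\rangle|\le C\tau^{-2}\|M_0\|\le C\tau^{-1}\|v_0\| .$$
Hence, on a likely event, for all $e\in\mathcal S$, $i$, $\alpha$, and $M$,
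$$\|M\|+|\langle v,\varepsilon_i\rangle|\le\tau^{1/10}\|v\| .\tag{10}$$
We work on this event from now on.

*Step 3: the largest entry.* Entries of $A_fx_i$ at adjacent pixels differ by at most $C/f$, and $fu_f^{1/2}\ge cN\ge ct^{1/2}$. Entries of $(A_{f'}-A_f)x_i$ lie in $[-1,1]$. By (7), $v$ varies by at most $Cjt^{-1/2}\|M\|$ on any $j\times j$ square. Every such square contains an entry of modulus at most $\|v\|/j$. Taking $j=\lceil\tau^{1/5}\rceil$ and using (10), we get
$$\max_s|v_s|\le C\tau^{-1/5}\|v\| .\tag{11}$$

*Step 4: concavity.* Define the concave function
$$\Psi(V)=\langle V,E\rangle-\sum_s\big[\Lambda(H_s+V_s)-\Lambda(H_s)-V_s^TP_s\big].\tag{12}$$
For each $e\in\mathcal S$, restrict it to the linear space of matrices whose $i$th column has the form $\alpha_i\mathbf 1+M_ix_i$ considered above.

On the sphere $\|V\|=\tau^{1/5}$, the entries are bounded by (11). Taylor's theorem and (10) give $\Psi(V)\le C\tau^{3/10}-c\tau^{2/5}\le-1$. Since $\Psi(0)=0$, concavity gives $\Psi\le-1$ outside this sphere as well.

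Now $\ell(e,\psi')-\ell(d,\psi)=\Psi(V)$, with $\alpha_i=a_i'-a_i$ and $M_i=b_i'A_e-b_iA$. If $e>d$, then $\|M_i\|^2\ge b_i^2t$. If $e<d$, then
$$\|M_i\|^2\ge(b_i'-b_i)^2u+b_i'^2t.$$
For either rule, some $i$ therefore has $\|M_i\|^2\ge c\tau$. By (10), $\|V\|\ge c\tau^{2/5}>\tau^{1/5}$. Thus $\hat\ell(e)\le\hat\ell(d)-1$ throughout $\mathcal S$. ∎

## IV. Proof of Theorem 3

Along any subsequence with $n/d^3\to\infty$, part (c) follows from (4). By passing to subsequences, we may assume that $n/(2d^3)\to\omega\in[0,\infty)$ and that $\bar X$ converges in distribution.

Fix $T_0>0$, and consider the window of ranges with $|t_e|\le T_0$, where $t_e=u_e-u$. Constants may now depend on $T_0$. Write
$$\Delta_e=A_e-A,\qquad S_e=\langle\Delta_eXB,E\rangle .$$
In this window, Fact 2 and Lemma 3 apply with $\theta\le C/u$ and $\rho\le2$. By Fact 3, the processes $\Delta_eX$ and $\langle\Delta_ex_i,\varepsilon_i\rangle$ are uniformly bounded in probability and stochastically equicontinuous in $t_e$.

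*Step 1: the conditional law is nearly constant.* By Fourier inversion and the Cauchy–Schwarz inequality, each squared entry of $(A-J)P$ is at most
$$\frac{\mathcal D(P)}n\sum_{k\ne0}\frac{\lambda_k^2}{1-\lambda_k}\le\frac{C\,\mathcal D(P)\,u\log n}n=O_P\Big(\frac{n\log n}{d^4}\Big)=o_P(1).$$
By Lemma 1, the largest entry of $(A-J)E$ in modulus is $O_P(n^{1/r}/d)$ for every $r$. Thus $(AX)_s-\bar X\to0$ uniformly in probability, and so the $P_s$ are uniformly close to their mean. That mean is $\bar X+o_P(1)$. Therefore
$$\max_s\|P_s-\bar X\|=o_P(1),\qquad\delta_n:=\max_s\|\Sigma_s-\hat\Sigma\|=o_P(1).\tag{13}$$
In particular, $\hat\Sigma\succeq cI$ and $\kappa_n\ge c$ with probability tending to one.

*Step 2: the quadratic term.* Let $M$ be a linear combination, with bounded nonrandom coefficients, of a fixed number of the $\Delta_e$. Then $\|M\|\le C$, and the absolute row sums of $M$ are at most $C/u$. Lemmas 1 and 3 give
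$$\|MX\|_{(r)}\le C,\qquad\|MP\|_{(r)}+\|AMX\|_{(r)}\le Cu^{-1/2}.\tag{14}$$
The matrix $M^\circ=M^2-\|M\|^2I/n$ has zero diagonal, and
$$\langle Mx_i,Mx_j\rangle=\|M\|^2n^{-1}\langle x_i,\varepsilon_j\rangle+\langle M^\circ x_i,\varepsilon_j\rangle+\langle Mx_i,Mp_j\rangle .$$
We have $\|M^\circ\|\le C/u$ and $\|M^\circ x_i\|\le C(\|Mx_i\|/u+n^{-1/2})$. By Lemma 1 and (14), the last two terms tend to zero in probability. By (13), $n^{-1}\langle x_i,\varepsilon_j\rangle=\hat\Sigma_{ij}+o_P(1)$. Consequently, $V=MXB$ satisfies
$$\sum_sV_s^T\Sigma_sV_s-2\kappa_n\|M\|^2\to0\tag{15}$$
in probability, and also in $L^1$ by (14).

*Step 3: the linear term.* We use a Stein equation for the characteristic function. Central limit theorems for conditionally centered sums are given by Comets and Janžura (1998) and Deb (2025). Here the weights are random and have growing range.

Let $S=\langle V,E\rangle$. Then
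$$\partial_sS=V_s^TX_s+(MEB)_s^TX_s-\sum_t(V_t^s)^T\partial_sP_t .$$
Since $\partial_sP_t=A_{st}[\hat\Sigma BX_s+O(\delta_n+\nu_d^{-1})]$, the last sum, as a vector indexed by $s$, has norm at most
$$C\big(\|AV\|+(\delta_n+\nu_d^{-1})\|V\|+\nu_d^{-1/2}\|M\|\big).$$
Also $MEB=V-MPB$. By (13), (14), and the boundedness of $\delta_n$,
$$\partial_sS=2V_s^TX_s+\chi_s,\qquad\|\chi\|_{(2)}\to0 .$$

For a bounded Lipschitz function $F$, $y\in[0,1]$, and $\iota=\sqrt{-1}$, let
$$G_y=F(\bar X)\exp\big(\iota yS+2y^2\kappa_n\|M\|^2\big).$$
This variable is bounded, and $\partial_sG_y=\iota yG_y^s\,\partial_sS+O((\partial_sS)^2+n^{-1})$. Moreover, $\max_s\|V_s\|\le C/u$ and $\mathbb E\sum_s(\partial_sS)^2\le C$. Neither $V_s$ nor $G_y^s$ depends on $X_s$. Hence (3) gives, uniformly in $y$,
$$\begin{aligned}\mathbb E[SG_y]&=2\iota y\sum_s\mathbb E\big[V_s^TE_s\,X_s^TV_s\,G_y^s\big]+o(1)\\&=2\iota y\sum_s\mathbb E\big[V_s^T\Sigma_sV_s\,G_y^s\big]+o(1)\\&=4\iota y\|M\|^2\,\mathbb E[\kappa_nG_y]+o(1).\end{aligned}$$
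The last line uses (15) and $\mathbb E\sum_s\|V_s\|^2|\partial_sG_y|\le C/u$.

Thus the derivative of $\mathbb EG_y$ tends uniformly to zero, and $\mathbb EG_1-\mathbb EG_0\to0$. This holds uniformly over $F$ with a given bound and Lipschitz constant. Since $\kappa_n$ is a polynomial in $\bar X$, we may absorb the factor $\exp(-2\kappa_n\|M\|^2)$ into $F$, to get
$$\mathbb E[F(\bar X)\exp(\iota S)]-\mathbb E[F(\bar X)\exp(-2\kappa_n\|M\|^2)]\to0 .$$
By Fact 1, the $\Delta_e$ have the same Gram matrix as the $W(t_e)$. Together with equicontinuity, this shows that $(\kappa_n,S_e)$ converges, as a process in $t_e$, to $(\kappa,2\sqrt\kappa\,W(t))$. Here $\kappa\ge c$ is independent of $W$. The limiting index set is $\omega\mathbb Z$ if $\omega>0$, and $\mathbb R$ if $\omega=0$.

*Step 4: profiling.* Let $z_j=Ax_j-\bar x_j\mathbf 1$, which is orthogonal to $\mathbf 1$. Lemma 2 with $\gamma=u^{-1/2}$ gives $u^{1/2}/\|z_j\|=O_P(1)$. Lemma 1 then gives $\langle z_j,\varepsilon_j\rangle/\|z_j\|=O_P(1)$. Next,
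$$\langle\Delta_ex_i,z_j\rangle=\langle\Delta_ep_i,z_j\rangle+\langle A\Delta_ex_j,\varepsilon_i\rangle .$$
The first term is $o_P(\|z_j\|)$ by (14). The matrix $A\Delta_e$ has bounded norm and constant diagonal $O(1/n)$, so the second term is $O_P(1)$ by Lemma 1 and (14). By equicontinuity,
$$\max_e|\langle\Delta_ex_i,z_j\rangle|/\|z_j\|=o_P(1).\tag{16}$$

With probability tending to one, all $z_i\ne0$. Then $\hat\ell(e)-\ell(d,\psi)$ is the supremum of (12), over $\gamma\in\mathbb R^{2q}$, at the matrices $V(e,\gamma)$ with columns
$$b_i\Delta_ex_i+\gamma_{i1}n^{-1/2}\mathbf 1+\gamma_{i2}(z_i+\Delta_ex_i)/\|z_i\| .$$
For bounded $\gamma$, these matrices have norm $O_P(1)$ and uniformly vanishing entries. Taylor's theorem, (13), (15), (16), equicontinuity, and $\Delta_e\mathbf 1=0$ give
$$\Psi(V(e,\gamma))=S_e-\kappa_n|t_e|+Q(\gamma)+o_P(1),$$
uniformly over the window and over bounded sets of $\gamma$. Here
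$$Q(\gamma)=\langle V(d,\gamma),E\rangle-\tfrac12\langle V(d,\gamma),V(d,\gamma)\hat\Sigma\rangle\le O_P(1)\|\gamma\|-c\|\gamma\|^2$$
does not depend on $e$. By concavity in $\gamma$, all the suprema are attained in a fixed large ball, with probability as close to one as desired. Therefore, uniformly over the window,
$$\hat\ell(e)-\hat\ell(d)=S_e-\kappa_n|t_e|+o_P(1).$$

*Step 5: the maximizer.* By Steps 3 and 4 and Brownian scaling, $[\mathrm{PLIC}(d)-\mathrm{PLIC}(e)]/4$ converges on every window to
$$W(\kappa t)-\kappa|t|/2,$$
jointly with $\kappa_n\to\kappa$, for a Brownian motion $W$ independent of $\kappa$. The limit tends to $-\infty$ and has an almost surely unique maximizer on the limiting index set. By Theorem 1, $t_{\hat d}$ is bounded in probability. Hence the maximum and its location converge too.

If $\omega=0$, Fact 1 gives $t_{\hat d}=-(1+o_P(1))\,n(\hat d-d)/(2d^3)$. Symmetry of $W$ proves (a).

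If $\omega>0$, the two sides of the limit are, given $\kappa$, independent random walks $R_j$ with $N(-\omega\kappa/2,\omega\kappa)$ steps. Part (b) follows from the identity
$$\mathbb P(R_j\le0\text{ for all }j\ge1)=\exp\Big(-\sum_{j\ge1}j^{-1}\mathbb P(R_j>0)\Big)$$
of Sparre Andersen (Feller, 1971, Sec. XII.7).

Finally, $\sup_{t\in\mathbb R}\{W(t)-|t|/2\}$ is the maximum of two independent standard exponential variables. The supremum over a lattice is no larger. This proves (c). ∎
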